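\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\epsres{\epsilon_{res}}
\def\One{\mathbf{1}}
\def\kk{\mathbf{k}}
\def\zz{\mathbf{z}}

\title{Deep Linear Graph Convolutional Networks Can Need Any Polynomial Number of Graphs to Distinguish Two Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On dense random graphs, a linear graph convolutional network (GCN) of logarithmic depth retains essentially only the degree sequence. Magner, Baranwal and Hero showed that such a network distinguishes two graphons from one sample graph when their degree profiles differ. Their impossibility result for equal profiles uses edited sample graphs and output noise of order $1/n$. We study how hard the problem can be with unedited samples and arbitrary polynomial precision. For every integer $r\ge1$ we construct two fixed graphons, with values in $[1/5,4/5]$ and at cut distance $\Omega(r^{-1/2})$, whose exact $n$-vertex degree sequences are at squared Hellinger distance $\Theta(n^{-r})$. The untrained linear GCN distinguishes them from a single graph at every fixed depth. At large logarithmic depth, every linear GCN with polynomially bounded parameters and precision needs $\Omega(n^r)$ independent graphs, and this bound is attained. We also show that no pair of graphons has a superpolynomially small Hellinger distance unless its degree sequences have exactly the same law for every $n$. The proof hides one bit of a vertex's latent type from the degree sequence and then amplifies this with a linear code.
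\end{abstract}

\section{Introduction}

Most methods for classifying graphs begin by turning each graph into a vector. A \emph{graph convolutional network} (GCN)~\cite{KW} does so by repeatedly averaging node features over neighborhoods and transforming them, and finally averaging over all nodes. Repeated averaging erases information. This effect is known as \emph{oversmoothing}~\cite{LHW,OS}, and one would like to know how much it can cost a classifier.

Magner, Baranwal and Hero~\cite{MBH} posed this as a hypothesis testing problem. Each class is a graphon, and the test sees the embedding vector of an $n$-vertex sample with noise of amplitude $\epsres$ in each coordinate. After $O(\log n)$ layers, a linear GCN sees little beyond the stationary distribution of the random walk, which is the normalized degree sequence. The dividing line in~\cite{MBH} is therefore whether the two graphons have the same normalized degree profile.

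A degree sequence contains more than its limiting profile, since its fluctuations depend on the rest of the graphon. One might hope that a more precise output, together with a moderate number of graphs from the unknown class, would recover what depth has removed. We show that no fixed polynomial number of graphs is enough, even for pairs that the same network distinguishes from one graph when it is shallow.

\subsection{Prior Work}

The closest work is~\cite{MBH}. Its Theorem~3 states that the GCN with identity parameters and logarithmic depth distinguishes graphons whose degree profiles are separated. For equal profiles, its Theorem~2 gives an error probability of at least $\exp(-C/(\epsres n))$ from one graph. That statement covers all such pairs and a class of nonlinear activations. However, the bound tends to $0$ when $\epsres=o(1/n)$, and it concerns auxiliary models in which edges are edited to align the two degree sequences. The editing removes the fluctuations that a test could otherwise use.

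The power of graph neural networks in the graphon limit is studied in~\cite{KBV,BLHVM}. Fluctuations of the empirical degree distribution of a graphon sample are treated by Delmas, Dhersin and Sciauveau~\cite{DDS}, following~\cite{BCL}, and in the sparse case by Lunde and Lahiri~\cite{LL}. These limit theorems do not bound the power of an arbitrary test of the degree sequence. Dan~\cite{Dan} determines how many graphs are needed to detect a degree-preserving planted partition. He also shows that finitely many tree counts have no asymptotic power when the number of graphs is fixed and the planted signal has order $n^{-1/2}$. For deterministic pairs of graphs and random node features, Nerem et al.~\cite{NBVMW} obtain sample complexity lower bounds from the parity construction of~\cite{CFI}. We know of no earlier result giving fixed graphons whose degree sequences are close to arbitrarily high polynomial order.

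Several of our tools are standard. We use Lindeberg's replacement method, and limited independence from linear codes~\cite{ABI} chosen as in the Gilbert--Varshamov bound. The amplification step is a $\chi^2$ form of the XOR lemma for statistical distance~\cite{SV}. Our estimate for order statistics is of the kind developed in~\cite{BL}. The cumulant expansion of subgraph counts is as in~\cite{FMN}, and the use of Khintchine's inequality for the cut norm is as in~\cite{Janson}.

\subsection{Our Contributions}

Theorem~\ref{thm:degrees} gives, for each integer $r\ge1$, two graphons at cut distance $\Omega(r^{-1/2})$ whose degree sequences are at squared Hellinger distance $\Theta(n^{-r})$. The graphons do not depend on $n$, the samples are not edited, and the degrees are observed exactly.

Theorem~\ref{thm:deep} deduces that deep linear GCNs need $\Theta(n^r)$ graphs to distinguish this pair, even at noise level $n^{-\alpha}$ with $\alpha$ arbitrarily large. With one graph, every test has error $1/2-O(n^{-r/2})$. Theorem~\ref{thm:shallow} shows that depth causes this loss: at every fixed depth, the untrained network needs only one graph.

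\subsubsection{Limits on improving the upper and lower bounds}
These results show that the achievability theorem of~\cite{MBH} cannot be extended to all pairs of graphons by lowering the noise to any polynomial level and allowing a fixed polynomial number of graphs. For pairs at cut distance at least $\rho$, the number needed can be $n^{\Omega(1/\rho^2)}$. In the other direction, Theorem~\ref{thm:barrier} shows that an impossibility result for degree sequences cannot go beyond polynomial order unless the two degree sequence laws coincide for every $n$.

Our GCN results concern linear networks, which include the network in the achievability theorem of~\cite{MBH}. We make no claim about general nonlinear activations.

\section{Notation and Model}

\subsection{Asymptotic notation and distances}
Asymptotic statements are for $n\to\infty$. The positive constants $c,C$, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ as $n\to\infty$, may depend on the fixed graphons unless they are called absolute.

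For probability laws $P,Q$, the Hellinger distance is defined by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance between two random variables means the distance between their laws. We use the following standard facts. The function $h$ is a metric and does not increase under a common randomized map. Its square is jointly convex and is subadditive over independent coordinates. Moreover,
\begin{align}
\tfrac12h^2\le d_{TV}\le h,\qquad h^2\le\chi^2,\qquad
|\E_PF-\E_QF|\le h\sqrt{2\E_PF^2+2\E_QF^2}.
\label{eq:hellinger}
\end{align}

\subsection{Graph Convolutional Networks}
Let $G$ have vertex set $[n]$, adjacency matrix $A$, degrees $d_1,\dots,d_n$ and random walk matrix $\hat A_{ij}=A_{ij}/d_i$. Isolated vertices will be exponentially unlikely, and any convention for them will do. As in~\cite{MBH}, a $K$-layer GCN with $n\times n$ parameter matrices $\hat M^{(0)},W^{(0)},\dots,W^{(K-1)}$ computes
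\begin{align*}
\hat M^{(j)}=\sigma\big(\hat A\hat M^{(j-1)}W^{(j-1)}\big),\qquad
\hat H^{(K)}=\tfrac1n\One^T\hat M^{(K)}.
\end{align*}
It is \emph{linear} if $\sigma$ is the identity. Then $\hat M^{(K)}=\hat A^K\Pi$, where $\Pi=\hat M^{(0)}W^{(0)}\cdots W^{(K-1)}$. A ReLU network with nonnegative parameters has the same form. A linear GCN is \emph{$\alpha$-bounded} if all entries of $\Pi$ have absolute value at most $n^\alpha$. In the \emph{identity GCN}, all parameter matrices are the identity.

\subsection{Graphons}
A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $G\sim W$, draw independent uniform points $u_1,\dots,u_n$ and then join each pair $i,j$ independently with probability $W(u_i,u_j)$. We write $t(F,W)$ for the probability that $G$ contains a given labeled graph $F$. The cut norm is $\|U\|_{cut}=\sup_{S,T}|\int_{S\times T}U|$. The cut distance $d_{cut}(W_0,W_1)$ is the infimum of $\|W_0-W_1\|_{cut}$ over measure-preserving rearrangements of $W_1$; see~\cite{Lovasz}.

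The degree function is $d_W(u)=\int W(u,v)\,dv$. In the terminology of~\cite{MBH}, two graphons with the same degree function form a \emph{$0$-exceptional} pair. We write
\[
h_n=h_n(W_0,W_1)
\]
for the Hellinger distance between the laws of $(d_1,\dots,d_n)$ under $W_0$ and under $W_1$.

\subsection{Main Hypothesis Testing Problem}
A fair bit $b$ is drawn, and then $L$ independent $n$-vertex graphs are sampled from $W_b$. Each is passed through the GCN. Independent noise, uniform on $[-\epsres,\epsres]$, is added to every coordinate of $\hat H^{(K)}$, giving $H^{(K)}$. A test sees the $L$ perturbed vectors and guesses $b$. Both the test and the network may depend on $W_0$, $W_1$ and $n$. The case $L=1$ is the problem of~\cite{MBH}.

If $h$ is the Hellinger distance between the two laws of one observation, the least probability of error satisfies the standard bounds
\begin{align}
\tfrac12\big(1-h\sqrt L\big)\le p_{err}\le\tfrac12\big(1-h^2/2\big)^L.
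\label{eq:testing}
\end{align}

\section{Main Results}

\subsection{Notation and definitions}
Fix an integer $r\ge1$, and put
\[
q=r+2,\qquad m=\Lambda q.
\]
The construction uses two absolute constants: $\Lambda\ge64$, a multiple of $8$, and $0<w\le1/50$. Any such choice works for Theorems~\ref{thm:degrees} and~\ref{thm:deep}. For Theorem~\ref{thm:shallow} we take $\Lambda$ sufficiently large and $w$ sufficiently small. Let
\[
f(\xi)=w^{-1}\cos^2\big(\pi\xi/(2w)\big)\quad\text{for }|\xi|\le w,\qquad f(\xi)=0\quad\text{otherwise}.
\]
This is a $C^1$ probability density with mean zero and $\int (f')^2/f<\infty$.

Choose $v_1,\dots,v_m\in\mathbb F_2^{m/8}$ so that any $q-1$ of them are linearly independent and $v_1+\dots+v_q=0$. To do this, start with $q-1$ basis vectors and their sum. Then repeatedly append a vector that is not a sum of at most $q-2$ earlier ones. One always exists, because there are at most $(em/q)^q=(e\Lambda)^q<2^{m/8}$ such sums.

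Let $\mu_0$ be the uniform law on $\{\pm1\}^m$. Let $\mu_1$ be the law of $s_a=(-1)^{\langle v_a,z\rangle}$, $a\in[m]$, for uniform $z\in\mathbb F_2^{m/8}$. It has at most $2^{m/8}$ support points. Its Fourier coefficient $\hat\mu_1(S)=\E_{\mu_1}\prod_{a\in S}s_a$ is $1$ if $\sum_{a\in S}v_a=0$ and is $0$ otherwise. Hence
\begin{align}
\hat\mu_1(S)=0\quad\text{for }0<|S|<q,\qquad\nu:=\sum_{|S|=q}\hat\mu_1(S)\ge1.
\label{eq:code}
\end{align}

\begin{definition}[The pair of order $r$]
In model $b\in\{0,1\}$, the \emph{type} of a vertex belongs to one of three classes, each with probability $1/3$.
\begin{itemize}
\item A \emph{carrier} has a sign vector $s\sim\mu_b$ and numbers $\xi_{a,t}\sim f$ for $(a,t)\in[m]\times\{\pm1\}$.
\item A \emph{relay} has a uniformly random \emph{cell} $(a,t)\in[m]\times\{\pm1\}$ and a number $\zeta\sim f$.
\item A \emph{sink} has no further data.
\end{itemize}
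All these choices are independent. Two types $x,y$ are joined with probability
\begin{align*}
W(x,y)=\frac12+
\begin{cases}
s_at/4+\xi_{a,t}&\text{for a carrier $(s,\xi)$ and a relay in cell $(a,t)$},\\
\zeta&\text{for a relay with number $\zeta$ and a sink},\\
1/4&\text{for two relays that both have $t=+1$},\\
0&\text{otherwise}.
\end{cases}
\end{align*}
Set $W_b(u,v)=W(x_b(u),x_b(v))$, where $x_b$ maps a uniform point of $[0,1]$ to a random type of model $b$. We choose $x_0$ and $x_1$ to differ only in the sign vector.
\end{definition}

Each part has its own role. The variables $\xi$ and $\zeta$ hide each individual sign $s_a$ from the degree sequence. The code makes the two models agree on every set of fewer than $q$ signs. The extra density among relays with $t=+1$ lets a shallow network read $\sum_as_a$.

\subsection{Statement of results}

\begin{theorem}[Degree sequences that agree to any prescribed polynomial order]
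\label{thm:degrees}
There is an absolute constant $c_0>0$ such that, for every integer $r\ge1$, the pair $W_0,W_1$ of order $r$ takes values in $[1/5,4/5]$, is $0$-exceptional, and satisfies
\begin{align*}
d_{cut}(W_0,W_1)\ge\frac{c_0}{\sqrt r},\qquad h_n^2(W_0,W_1)=\Theta(n^{-r}).
\end{align*}
\end{theorem}

\begin{theorem}[Probability of error of deep networks]
\label{thm:deep}
Let $W_0,W_1$ be the pair of order $r$, and fix $\alpha\ge5$. There is a constant $D=D(r,\alpha)$ such that the following hold for all large $n$, all $K\ge D\log n$ and all $L\ge1$.
\begin{itemize}
\item[(a)] If $\epsres\ge n^{-\alpha}$, then for every $\alpha$-bounded linear GCN, every test has probability of error at least
\[
\tfrac12-C\sqrt{L/n^r}.
\]
This remains true if the test sees the whole matrices $\hat M^{(K)}$, perturbed entrywise.
\item[(b)] If $\epsres\le n^{-5}$, then the identity GCN admits a test with probability of error at most $\exp(-cL/n^r)$.
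\end{itemize}
Thus, for $n^{-\alpha}\le\epsres\le n^{-5}$, the number of graphs needed for error at most $1/3$ is $\Theta(n^r)$.
\end{theorem}

\begin{remark}
The noise in (a) serves only to cover the exponentially small difference between $\hat A^K$ and its limit. For the limiting embedding, Theorem~\ref{thm:degrees} gives the same bound with no noise and no restriction on $\Pi$.
\end{remark}

The same pair is easy for the same network before it oversmooths, even at much higher noise.

\begin{theorem}[One graph suffices at every fixed depth]
\label{thm:shallow}
Let $W_0,W_1$ be the pair of order $r$. Fix $K\ge1$ and suppose that $\epsres=O(1/n)$. Then the $K$-layer identity GCN admits a test that uses one graph and has probability of error $o(1)$.
\end{theorem}

Finally, there are no rates between polynomial closeness and exact equality.

\begin{theorem}[Polynomial order is the limit]
\label{thm:barrier}
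Let $W_0,W_1$ be any graphons. If $h_k>0$ for some $k$, then $h_n=\Omega(n^{-k(k-1)})$. If in addition both graphons are bounded away from $0$ and $1$, then the identity GCN distinguishes them with error at most $1/3$ from $O(n^{2k(k-1)})$ graphs, provided that $\epsres\le n^{-5}$ and $K\ge D\log n$ for a large enough constant $D$.
\end{theorem}

\section{Proofs}

We first record some properties of the construction. Write $\E_b$ for the expectation over a type of model $b$, and put $s=0$ for relays and sinks. Since $\E_{\mu_b}s_a=0$, both models have the degree function
\begin{align}
d(x)=\frac12+
\begin{cases}
\frac1{6m}\sum_{a,t}\xi_{a,t}&\text{for a carrier},\\
\frac13\zeta+\frac1{24}\One[t=+1]&\text{for a relay},\\
0&\text{for a sink}.
\end{cases}
\label{eq:degree}
\end{align}
It does not depend on $s$, so the pair is $0$-exceptional. Also $|W-1/2|\le1/4+w<3/10$.

Say that a function $F$ of the type has \emph{slope} $\gamma$ if $F=F_0+\gamma\sum_as_a$, where $F_0$ is bounded and does not depend on $s$. On $\{\pm1\}^m$, the polynomial $(\sum_as_a)^q$ equals $q!\sum_{|S|=q}\prod_{a\in S}s_a$ plus terms of lower degree. So (\ref{eq:code}) gives
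\begin{align}
\E_1F^j=\E_0F^j\quad(j<q),\qquad\E_1F^q-\E_0F^q=\tfrac13\,q!\,\nu\,\gamma^q.
\label{eq:moments}
\end{align}

Suppose that $\phi$ is bounded and affine in $s$. Then $(W\phi)(x):=\E_b[W(x,\cdot)\phi(\cdot)]$ does not depend on $b$, since the integrand has degree at most $2<q$ in the signs being averaged. Put
\[
\lambda(\phi)=\E[\phi\mid\text{relay},\,t=+1]-\E[\phi\mid\text{relay},\,t=-1].
\]
Each cell has probability $1/(6m)$. Therefore, if the mean of $\phi$ on cell $(a,t)$ does not depend on $a$, then
\begin{align}
W\phi\ \text{ has slope }\ \lambda(\phi)/(24m).
\label{eq:slope}
\end{align}

\subsection{Proof of Theorem~\ref{thm:degrees}}

We prove the upper bound on $h_n$, then the lower bound, and then the bound on the cut distance.

\subsubsection{Upper bound on $h_n$}
The first lemma says that a binomial variable with a smoothly distributed parameter hardly changes under a unit shift.

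\begin{lemma}[Mixed binomial laws]
\label{lem:binomial}
Let $p\in\{1/4,1/2,3/4\}$, and let $X_N$ have the law $\beta_N^p$ of $\mathrm{Binomial}(N,p+\xi)$ with $\xi\sim f$. For $N\ge1$,
\[
h(X_N,X_{N+1})\le C/N,\qquad h(X_N,X_N+1)\le C/N.
\]
\end{lemma}
\begin{proof}
Let $g(u)=f(u-p)$ and $B_{N,j}(u)=\binom Nju^j(1-u)^{N-j}$. We have
\[
B_{N+1,j}=uB_{N,j-1}+(1-u)B_{N,j},\qquad B_{N+1,j}'=(N+1)(B_{N,j-1}-B_{N,j}).
\]
So for $i\in\{0,1\}$, $B_{N+1,j}-B_{N,j-i}=(u-i)B'_{N+1,j}/(N+1)$. Put $g_i=((u-i)g)'$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{align*}
\big(\beta^p_{N+1}(j)-\beta^p_N(j-i)\big)^2
=\frac{\big(\int B_{N+1,j}\,g_i\big)^2}{(N+1)^2}
\le\frac{\beta^p_{N+1}(j)}{(N+1)^2}\int B_{N+1,j}\,\frac{g_i^2}{g}.
\end{align*}
Divide by $\beta^p_{N+1}(j)$ and sum over $j$. Since $\int g_i^2/g<\infty$ and $h^2\le\chi^2$, we get $h(X_N+i,X_{N+1})\le C/N$ for both values of $i$. The triangle inequality completes the proof.
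\end{proof}

The next lemma is the main estimate. The edges between relays and sinks can absorb a change of one in every relay's degree, even when the degrees of the sinks are also observed.

\begin{lemma}[Absorbing a balanced change of degrees]
\label{lem:absorb}
Let $u_1,\dots,u_N$ be independent with density $f(\cdot-1/2)$. Given these, form an $N\times M$ matrix of independent entries, those in row $x$ being $\mathrm{Bernoulli}(u_x)$. Let $\kk$ and $\zz$ be its vectors of row sums and column sums. For every fixed $y\in\{-1,0,1\}^N$ with $\sum_xy_x=0$,
\[
h^2\big((\kk+y,\zz),(\kk,\zz)\big)\le C\Big(\frac1M+\frac N{M^2}\Big).
\]
\end{lemma}
\begin{proof}
We may assume that $M$ is large. Given $\kk$, the rows are independent uniformly random subsets of $[M]$ of the prescribed sizes. Let $\Gamma(\kk)$ be the resulting law of $\zz$, defined arbitrarily if $\kk\notin\{0,\dots,M\}^N$. Given $\kk$, draw $\tilde\zz\sim\Gamma(\kk+y)$. The coordinates of $\kk$ are independent, so Lemma~\ref{lem:binomial} gives
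\[
h^2\big((\kk+y,\tilde\zz),(\kk,\zz)\big)\le h^2(\kk+y,\kk)\le CN/M^2.
\]
It remains to bound
\begin{align}
h^2\big((\kk+y,\zz),(\kk+y,\tilde\zz)\big)=\E\,h^2\big(\Gamma(\kk),\Gamma(\kk+y)\big).
\label{eq:gamma}
\end{align}
Outside an event of probability at most $2Ne^{-cM}$, all row sums lie in $[0.45M,0.55M]$. Fix such a $\kk$.

Consider two rows whose sums change from $(i,j)$ to $(i+1,j-1)$. Their sum is a vector in $\{0,1,2\}^M$ with total $i+j$. Given the number $T$ of entries equal to $2$, this vector is uniform, both before and after the change. It therefore suffices to compare the two hypergeometric laws of $T$. These satisfy
\begin{align*}
p_{i,j}(t)&\propto\frac1{t!\,(i-t)!\,(j-t)!\,(M-i-j+t)!},\\
\frac{p_{i+1,j-1}(t)}{p_{i,j}(t)}&\propto\varrho(t):=\frac{j-t}{i+1-t}=1+\frac{j-i-1}{i+1-t}.
\end{align*}
Both laws have mean at most $0.31M$. By Hoeffding's inequality for sampling without replacement, both give mass at most $e^{-cM}$ to $\{T>0.4M\}$.

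Condition both laws on $T\le0.4M$. They then have the same support, and $\Var(T)\le M$. On $[0,0.4M]$ we have $\varrho\ge1/12$ and $|\varrho'|\le400|j-i-1|/M^2$. The $\chi^2$ divergence between the conditioned laws is $\Var(\varrho(T))/(\E\varrho(T))^2$, computed under the conditioned $p_{i,j}$. Removing the conditioning, we obtain
\[
h^2(p_{i,j},p_{i+1,j-1})\le C(j-i-1)^2/M^3+Ce^{-cM}.
\]
Now match the rows having $y_x=1$ with the rows having $y_x=-1$. By subadditivity, every such matching gives
\begin{align}
h^2\big(\Gamma(\kk),\Gamma(\kk+y)\big)\le\frac C{M^3}\sum_{\text{matched }x,x'}\big((k_x-k_{x'})^2+1\big).
\label{eq:matching}
\end{align}

Suppose that each group has $R$ rows. Match them in increasing order of their parameters, which we denote by $u_{(1)}\le\dots\le u_{(R)}$ and $u'_{(1)}\le\dots\le u'_{(R)}$. Since $\E(k_x-Mu_x)^2\le M/4$,
\[
\E\sum(k_x-k_{x'})^2\le NM+3M^2\sum_{i=1}^R\E(u_{(i)}-u'_{(i)})^2=NM+6M^2\sum_{i=1}^R\Var(u_{(i)}).
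\]
We claim that the last sum is bounded. Let $\Phi$ be the quantile function of $u_1$. Since $f$ vanishes quadratically at the ends of its support, $\Phi'(p)\le C(p^{-2/3}+(1-p)^{-2/3})$. Integrating, and using $|p^{1/3}-p_0^{1/3}|\le|p-p_0|p_0^{-2/3}$, gives
\[
|\Phi(p)-\Phi(p_0)|\le C|p-p_0|\,\big(p_0(1-p_0)\big)^{-2/3}.
\]
The $i$th of $R$ uniform order statistics has mean $p_i=i/(R+1)$ and variance $p_i(1-p_i)/(R+2)$. Hence
\[
\sum_{i=1}^R\Var(u_{(i)})\le\frac C{R+2}\sum_{i=1}^R\big(p_i(1-p_i)\big)^{-1/3}\le C.
\]
By (\ref{eq:matching}), the quantity in (\ref{eq:gamma}) is at most $C(M^2+NM)/M^3+CNe^{-cM}$. This proves the lemma.
\end{proof}

We now add one carrier. Split the $N$ rows of Lemma~\ref{lem:absorb} into two cells of sizes $N_+$ and $N_-$. Given a sign $\varsigma$, draw $\xi_+,\xi_-\sim f$ independently. Then draw $Y\in\{0,1\}^N$, independently of the matrix, with conditionally independent entries of mean $1/2+\varsigma t/4+\xi_t$ in cell $t$. Write $|Y|=\sum_xY_x$, and let $Q^\varsigma$ be the law of
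\[
O=(|Y|,\,Y+\kk,\,\zz).
\]
This is the degree sequence of the bipartite graph with the relays on one side, and the carrier and the sinks on the other.

\begin{lemma}[Hiding one sign]
\label{lem:bit}
If $N_+,N_-,M\in[n/(12m),n]$, then
\[
h^2(Q^+,Q^-)\le C\Big(\frac1n+\frac{(N_+-N_-)^2}{n^2}\Big).
\]
\end{lemma}
\begin{proof}
For each $j$, fix a vector $y^j\in\{0,1\}^N$ with $j$ ones, and put $O'=(|Y|,\,y^{|Y|}+\kk,\,\zz)$. Condition on $Y$ and apply Lemma~\ref{lem:absorb} with $y=Y-y^{|Y|}$. By convexity, $h^2(O,O')\le C/n$ for either sign.

The variable $O'$ is obtained from $|Y|$ by a randomized map that does not depend on the sign. For the two signs, $|Y|$ has the laws
\[
\beta^{3/4}_{N_+}*\beta^{1/4}_{N_-}\qquad\text{and}\qquad\beta^{3/4}_{N_-}*\beta^{1/4}_{N_+}.
\]
By Lemma~\ref{lem:binomial}, these are at Hellinger distance at most $C|N_+-N_-|/n$. The triangle inequality gives the claim.
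\end{proof}

We can now bound $h_n$. Condition on the class of every vertex and the cell of every relay; this information has the same law in both models. Let $N_{a,t}$ be the cell sizes and $M$ the number of sinks. Except with probability $O(e^{-cn})$, all of these are at least $n/(12m)$, and we assume this.

Change the law of the carriers' sign vectors from $\mu_0$ to $\mu_1$, one carrier at a time. Consider the step at carrier $v$. For $a\in[m]$, let $O_a$ be the degree sequence of the bipartite graph between the relays in cells $(a,\pm1)$ and the set consisting of $v$ and the sinks. These $m$ graphs are edge-disjoint. The remaining edges are independent of them, and their law does not change in this step. The full degree sequence is a function of the remaining edges and of $(O_1,\dots,O_m)$. So it suffices to compare the two laws of this tuple.

Given the sign vector $s$ of $v$, the $O_a$ are independent, with laws $Q_a^{s_a}$ as in Lemma~\ref{lem:bit}. Put $\bar Q_a=(Q_a^++Q_a^-)/2$ and write $Q_a^\pm=(1\pm\psi_a)\bar Q_a$. Then $|\psi_a|\le1$, $\E_{\bar Q_a}\psi_a=0$, and
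\[
\eta_a:=\E_{\bar Q_a}\psi_a^2=\sum_o\frac{(Q_a^+(o)-Q_a^-(o))^2}{2(Q_a^+(o)+Q_a^-(o))}\le h^2(Q_a^+,Q_a^-).
\]
When $s\sim\mu_0$, the tuple has law $\bigotimes_a\bar Q_a$. When $s\sim\mu_1$, its density with respect to that law is
\[
\E_{\mu_1}\prod_a(1+s_a\psi_a)=\sum_{S\subseteq[m]}\hat\mu_1(S)\prod_{a\in S}\psi_a.
\]
The products on the right are orthogonal. By (\ref{eq:code}), the $\chi^2$ divergence for this step is
\[
\sum_{S\ne\emptyset}\hat\mu_1(S)^2\prod_{a\in S}\eta_a\le2^m\max_a\eta_a^q.
\]
There are at most $n$ steps. Apply the triangle inequality for $h$, and then average over the classes and cells using the convexity of $h^2$. This gives
\[
h_n^2\le Cn^2\sum_{a=1}^m\E\Big(\frac1n+\frac{(N_{a,+}-N_{a,-})^2}{n^2}\Big)^q+O(e^{-cn}).
\]
Each $N_{a,+}-N_{a,-}$ is a sum of $n$ independent, bounded, centered variables, so its $2q$th moment is $O(n^q)$. Thus $h_n^2=O(n^{2-q})=O(n^{-r})$.

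\subsubsection{Lower bound on $h_n$}
Let $S_q$ be the \emph{spider}: the tree formed by $q$ paths of length two with a common endpoint.

\begin{lemma}[The first forest on which the models differ]
\label{lem:spider}
Let $F$ be a forest with at most $2q$ edges and no isolated vertices. Then $t(F,W_0)=t(F,W_1)$ unless $F$ is isomorphic to $S_q$. Moreover, $t(S_q,W_1)>t(S_q,W_0)$.
\end{lemma}
\begin{proof}
The density is the expectation of $\prod_{ij\in E(F)}W(x_i,x_j)$ over independent types. Switch these types from model $0$ to model $1$ one at a time. At vertex $v$, only the case where $x_v$ is a carrier matters. Each leaf adjacent to $v$ integrates to $d(x_v)$, which does not depend on the signs of $x_v$. What remains is a polynomial in these signs whose degree is at most the number of non-leaf neighbors of $v$. By (\ref{eq:code}), its expectation is unchanged unless there are at least $q$ such neighbors. In a forest with at most $2q$ edges, that forces $F\cong S_q$.

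For the spider, $t(S_q,W_b)=\E_b(Wd)^q$. By (\ref{eq:degree}), $\lambda(d)=1/24$, so $Wd$ has positive slope by (\ref{eq:slope}). Now apply (\ref{eq:moments}).
\end{proof}

Let $X=\sum_i\binom{d_i}2$. It is a function of the degree sequence, and it is the sum of the indicators of all two-edge paths on $[n]$. Its cumulant $\kappa_j(X)$ is the sum of the joint cumulants of all $j$-tuples of these indicators. A joint cumulant vanishes unless the union of the paths is connected, in which case the union has at most $2j+1$ vertices. Thus $\kappa_j(X)=O(n^{2j+1})$.

By Lemma~\ref{lem:spider}, $\E X$ is the same in both models. The variable $Z=(X-\E X)/n^{5/2}$ has bounded cumulants, and hence bounded moments, of every fixed order in both models. By (\ref{eq:hellinger}), each of its first $q$ moments differs between the models by $O(h_n)$. The $q$th cumulant is a fixed polynomial in these moments. With a superscript indicating the model, we get
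\begin{align}
\big|\kappa_q^{(1)}(X)-\kappa_q^{(0)}(X)\big|\le Cn^{5q/2}h_n.
\label{eq:cumulant}
\end{align}

We now evaluate the left side. Tuples on at most $2q$ vertices contribute $O(n^{2q})$. If the union $F$ of a tuple is connected and has $2q+1$ vertices, then $F$ is a tree and the $q$ paths are edge-disjoint. The joint cumulant is then $t(F,W_b)$ plus a polynomial in densities of forests with fewer than $2q$ edges. By Lemma~\ref{lem:spider}, its difference between the models is zero unless $F\cong S_q$, and in that case it is a fixed positive number. A spider is the union of its $q$ legs, so there are $\Theta(n^{2q+1})$ such tuples. Hence (\ref{eq:cumulant}) gives $h_n=\Omega(n^{1-q/2})=\Omega(n^{-r/2})$.

\subsubsection{Cut distance}
Rearrange $W_1$ arbitrarily, and put $U_b=W_b-1/2$ and $\Delta=U_0-U_1$. We first bound $\|\Delta\|_2$ from below.

Let $\bar U_b$ be $U_b$ with all the variables $\xi,\zeta$ replaced by zero, so that $|U_b-\bar U_b|\le0.02$. The kernel $\bar U_1$ has at most $2^{m/8}+2m+1$ distinct rows $\bar U_1(u,\cdot)$. Two carrier rows of $\bar U_0$ whose sign vectors differ in $j$ places are at squared $L^2$ distance $j/(12m)$. If both lie within $0.07$ of the same function, then $j<m/4$. By Hoeffding's inequality, an $L^2$ ball of radius $0.07$ therefore contains at most a fraction $e^{-m/8}$ of the carrier rows of $\bar U_0$.

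Since $m\ge192$, we have $(2^{m/8}+2m+1)e^{-m/8}\le1/2$. So at least half of these carrier rows are farther than $0.07$ from every row of $\bar U_1$. It follows that $\|\Delta(u,\cdot)\|_2\ge0.03$ on a set of measure at least $1/6$, and $\|\Delta\|_2^2\ge10^{-4}$.

Next, write $U_b(u,v)=V(u,v)+V(v,u)$ with $V(u,v)=\sum_{j=1}^{2m+1}g_j(u)\One_{I_j}(v)$. Here the disjoint sets $I_j$ are the $2m$ cells and the set of sinks of model $b$, and $|g_j|\le1$. View $\Delta$ as an integral operator, and let $\varepsilon_j$ be independent uniform signs. The Cauchy--Schwarz and Khintchine inequalities give
\begin{align*}
|\langle\Delta,U_b\rangle|\le2\int\sum_j|\Delta\One_{I_j}(u)|\,du
\le2\sqrt{4m+2}\;\E\Big\|\Delta\sum_j\varepsilon_j\One_{I_j}\Big\|_1
\le8\sqrt{4m+2}\,\|\Delta\|_{cut}.
\end{align*}
Therefore $10^{-4}\le\langle\Delta,U_0\rangle-\langle\Delta,U_1\rangle\le16\sqrt{4m+2}\,\|\Delta\|_{cut}$. Since $m\le3\Lambda r$, this completes the proof of Theorem~\ref{thm:degrees}.

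\subsection{Proof of Theorem~\ref{thm:deep}}

The following lemma compares the output of a deep network with the degree sequence. The reduction to the stationary distribution is the idea used in~\cite{MBH}.

\begin{lemma}[Deep embeddings and degree sequences]
\label{lem:reduction}
Let $W_0,W_1$ take values in $[\ell,1-\ell]$ with $\ell>0$, and fix $\alpha,r>0$. Let $h$ be the Hellinger distance between the two laws of the perturbed output for one graph. There is a constant $D=D(\ell,\alpha,r)$ such that, for $K\ge D\log n$:
\begin{itemize}
\item[(a)] $h\le h_n+O(n^{-r})$ for every $\alpha$-bounded linear GCN with $\epsres\ge n^{-\alpha}$, whether the output is the vector or the matrix;
\item[(b)] $h\ge h_n-O(e^{-cn})$ for the identity GCN with $\epsres\le n^{-5}$.
\end{itemize}
\end{lemma}
\begin{proof}
With probability $1-O(e^{-cn})$, any two vertices, equal or not, have at least $\ell^2n/2$ common neighbors. On this event, every entry of $\hat A^2$ is at least $\ell^2/(2n)$. Two steps of the walk then contract total variation distance by a factor $1-\ell^2/2$. So each row of $\hat A^K$ is within total variation distance
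\[
\vartheta=(1-\ell^2/2)^{\lfloor K/2\rfloor}
\]
of the stationary row vector $\pi$, where $\pi_i=d_i/\sum_jd_j$.

(a) The entries of $\hat A^K\Pi$ and $\One\pi\Pi$ differ by at most $2n^\alpha\vartheta$. Shifting one noise variable by $x$ changes its law by at most $|x|/(2\epsres)$ in total variation. So the perturbed versions of the two matrices are within total variation distance $n^{2\alpha+2}\vartheta+O(e^{-cn})$. This is $O(n^{-2r})$ for large $D$, which gives Hellinger distance $O(n^{-r})$. The perturbed $\One\pi\Pi$ is a randomized function of the degree sequence, and the triangle inequality gives the claim. The argument for the averaged vector is the same.

(b) For large $D$, each $H_i^{(K)}$ is within $2n^{-5}$ of $\pi_i$ on the event above. Distinct fractions with denominators at most $n^2$ differ by at least $n^{-4}$, so rounding recovers $\pi$ exactly. In turn, $\pi$ determines the degree sequence whenever $\gcd(d_1,\dots,d_n)=1$.

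Fix a prime $p\le n$ and $\lfloor n/2\rfloor$ disjoint pairs of vertices. Condition on the latent points and on all edges outside these pairs. For each pair, at most one of its two states makes the degree of its first vertex divisible by $p$. So $p$ divides all the degrees with probability at most $(1-\ell)^{\lfloor n/2\rfloor}$. By a union bound over $p$, one fixed function of $H^{(K)}$ equals the degree sequence with probability $1-O(e^{-cn})$ in both models. The claim follows.
\end{proof}

Theorem~\ref{thm:deep} follows from Lemma~\ref{lem:reduction} with $\ell=1/5$, Theorem~\ref{thm:degrees} and (\ref{eq:testing}).

\subsection{Proof of Theorem~\ref{thm:shallow}}

Define functions of the type by
\[
g_0=1,\qquad\phi_K=g_K/d,\qquad g_{K+1}=W\phi_K.
\]
By induction, they are bounded, affine in $s$, and the same in both models. Model $0$ is invariant under permutations of the index $a$, so the mean of $\phi_K$ on cell $(a,t)$ does not depend on $a$. By (\ref{eq:slope}), $g_{K+1}$ has slope $\lambda(\phi_K)/(24m)$. We show that this slope never vanishes.

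\begin{lemma}[The signal persists at every fixed depth]
\label{lem:cone}
If the absolute constants $w$ and $1/\Lambda$ are sufficiently small, then $\lambda(\phi_K)<0$ for every $K\ge0$.
\end{lemma}
\begin{proof}
We work in $L^2$ of model $0$, and all constants in this proof are absolute. Let $T\phi=(W\phi)/d$, so that $\phi_K=T^K(1/d)$. Let $P$ be the set of relays with $t=+1$, which has probability $1/6$. Let $T_*$ be the corresponding operator for the two-block kernel $W_*=\frac12+\frac14\One_P\otimes\One_P$, whose degree function is $d_*=\frac12+\frac1{24}\One_P$.

The difference $W-W_*$ is the sum of a kernel bounded by $w$ and the kernel $\frac14\sum_a(s_a\otimes\tau_a+\tau_a\otimes s_a)$. Here $\tau_a$ equals $t$ on the cells $(a,t)$ and is zero elsewhere. The $2m$ functions $s_a,\tau_a$ are orthogonal, with norms $3^{-1/2}$ and $(3m)^{-1/2}$ respectively. So the second kernel has operator norm $1/(12\sqrt m)$. Since also $|d-d_*|\le w$, we have
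\[
\|T-T_*\|=O(w+m^{-1/2}).
\]

Both operators fix the constant functions, and $\lambda$ is a bounded functional that vanishes on them. We may therefore work modulo constants, with the quotient norm. In this quotient, the range of $T_*$ is spanned by $\One_P$, and
\[
\lambda(\One_P)=1,\qquad T_*\One_P=\Big(\frac3{13}-\frac16\Big)\One_P=\frac5{78}\One_P.
\]
For $0<\varepsilon\le1$, consider the cone
\[
\mathcal K=\big\{\phi:\ \lambda(\phi)<0,\ \ \|\phi-\lambda(\phi)\One_P\|\le\varepsilon|\lambda(\phi)|\big\}.
\]
If $\phi\in\mathcal K$ and $\lambda(\phi)=-1$, then
\[
T\phi=\Big(-\frac5{78}+O(\varepsilon)\Big)\One_P+e,\qquad\|e\|=O(w+m^{-1/2}).
\]
Choose $\varepsilon$ small, and then $w+m^{-1/2}$ small compared with $\varepsilon$. This gives $T\mathcal K\subseteq\mathcal K$. Finally, $1/d=2-\frac2{13}\One_P+O(w)$ lies in $\mathcal K$ for small $w$. Hence every $\phi_K$ lies in $\mathcal K$.
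\end{proof}

Let $x_1,\dots,x_n$ be the types of the sampled vertices, and let $\phi$ be one of $1,\phi_0,\dots,\phi_{K-1}$. Given $x_j$, the variables $A_{ij}\phi(x_i)$ for $i\ne j$ are independent and bounded, with mean $(W\phi)(x_j)$. By Hoeffding's inequality and a union bound,
\[
\max_j\Big|\frac1n\sum_iA_{ij}\phi(x_i)-(W\phi)(x_j)\Big|\to0\quad\text{in probability}.
\]
The identity GCN satisfies $n\hat H_j^{(0)}=1$ and
\[
n\hat H_j^{(k+1)}=\frac1n\sum_iA_{ij}\,\frac{n\hat H_i^{(k)}}{d_i/n}.
\]
Induction on $k$ now shows that $\max_j|n\hat H^{(K)}_j-g_K(x_j)|\to0$ in probability.

Let $U$ be an independent uniform variable on $[-n\epsres,n\epsres]$; it is bounded uniformly in $n$. By Chebyshev's inequality, in model $b$,
\[
\frac1n\sum_j\big(nH_j^{(K)}\big)^q-\E_b(g_K+U)^q\to0\quad\text{in probability}.
\]
By (\ref{eq:moments}), the two centering values differ by $\frac13q!\,\nu\,(\lambda(\phi_{K-1})/(24m))^q$. This does not depend on $n$, and it is nonzero by Lemma~\ref{lem:cone}. The test that selects the nearer centering value has probability of error $o(1)$.

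\subsection{Proof of Theorem~\ref{thm:barrier}}

The monomials $\prod_{i\le k}d_i^{a_i}$ with $0\le a_i\le k-1$ span all functions on $\{0,\dots,k-1\}^k$. Since $h_k>0$, one of them, say $F$, has different expectations under the two graphons when $n=k$.

For $n\ge k$, evaluate the same monomial on the first $k$ degrees of the $n$-vertex sample. Expand it into products of edge indicators, and group the products by the set of vertices outside $[k]$ that they use. By exchangeability,
\[
\E_{W_b}F=\sum_{j=0}^{k(k-1)}c_{b,j}\binom{n-k}{j},
\]
with coefficients that do not depend on $n$. The difference of the two expectations is thus a polynomial in $n$ that is nonzero at $n=k$. Its absolute value is therefore bounded away from zero for large $n$. Since $0\le F\le n^{k(k-1)}$, (\ref{eq:hellinger}) gives $h_n=\Omega(n^{-k(k-1)})$. The statement about the identity GCN follows from Lemma~\ref{lem:reduction}(b) and (\ref{eq:testing}).

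\section{Conclusions and future work}

For every integer $r\ge1$, increasing the depth of the untrained linear GCN from a constant to a large multiple of $\log n$ can raise the number of graphs it needs from one to $\Theta(n^r)$. This happens for fixed, uniformly positive graphons. Neither polynomially bounded linear weights nor polynomial precision can prevent it.

We do not know whether two graphons at positive cut distance can have $h_n=0$ for all $n$. This is the analogue for degree sequences of a question of S\'os about edge counts~\cite{CKP}. It also decides whether the factor $r^{-1/2}$ in Theorem~\ref{thm:degrees} can be replaced by a constant while keeping $h_n^2=O(n^{-r})$. Indeed, by Theorem~\ref{thm:barrier}, that bound forces $h_k=0$ whenever $2k(k-1)<r$. Graphon space is compact in the cut distance and each $h_k$ is continuous~\cite{Lovasz}, so pairs at a fixed distance would have a limit with $h_k=0$ for every $k$.

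Two further questions are the largest exponent $r$ that is possible at a given cut distance, and whether one pair of graphons can be equally hard for all deep networks with a given smooth nonlinear activation.

\end{document}
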